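# First-Order Tight Bounds for Incremental Medians on Nearly Equable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental medians sequence is a chain of facility sets $F_1\subseteq F_2\subseteq\cdots$ with $|F_k|\le k$ that approximates a $k$-median for all $k$ at once. Suppose that every customer is also a facility. Call an instance *$\gamma$-equable* if, for each $k$, the customers' distances to the adversary's $k$-median are within a factor $\gamma$ of one another. Chrobak and Hurand obtained the optimal competitive ratio $2$ for $\gamma=1$, and ratio $2\gamma$ for larger $\gamma$.

We determine, to first order in $\gamma-1$, how far this bound can be improved. For every $\gamma>1$, the best ratio against $\gamma$-equable adversaries exceeds $2$ and is at least $1+\gamma-4(\gamma-1)^{4/3}$, even with randomization. On the other hand, a deterministic sequence with ratio $1+\gamma$ always exists.

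Our examples also give a lower bound of $156/77>2.025$ for randomized sequences in the unrestricted metric problem. The best published bounds we know of are $2$ for randomized sequences and about $2.01$ for deterministic ones.

## 1 Introduction

An instance of the metric *$k$-median* problem consists of a set $\mathcal C$ of customers and a set $\mathcal F$ of facilities in a metric space. The task is to open $k$ facilities so that the total distance from the customers to their nearest open facilities is minimized. In the *incremental* version, due to Mettu and Plaxton [8], facilities are opened one at a time and never closed. The resulting sequence is *$R$-competitive* if, for every $k$, its $k$-th set costs at most $R$ times as much as an optimal $k$-median.

Mettu and Plaxton showed that a constant ratio is always achievable and that no ratio below $2$ can be guaranteed. Lin *et al.* [7] and Chrobak *et al.* [2] proved the existence of deterministic sequences with ratio $8$ and of randomized ones with ratio $2e$. Chrobak and Hurand [1] narrowed the deterministic range to $[2.01,\,2+4\sqrt2]$. For the related incremental $k$-center problem the optimal ratio is $2$, by results of Gonzalez [3] and Kozma [6].

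The lower bound of $2$ for medians also holds for randomized sequences, as a star with customers at its leaves shows. The argument for $2.01$ does not extend to them. It compares the algorithm with a $1$-median and a $2$-median, and one can stay within a factor $2$ of both in expectation. To do so, open a random customer, and then a random customer from the other cluster of the $2$-median.

Chrobak and Hurand also identified a class of instances on which ratio $2$ is achievable. In these *equable* instances $\mathcal C\subseteq\mathcal F$, and for each $k$ all customers are equally far from the adversary's $k$-median. If the distances may differ by a factor $\gamma$, their construction, based on *incremental spanners*, gives ratio $2\gamma$. This leaves open whether a small amount of unevenness costs anything at all and, if so, how much.

**Our results.** Let $R_{\rm det}(\gamma)$ and $R_{\rm rand}(\gamma)$ be the best deterministic and randomized ratios against $\gamma$-equable adversary medians, for instances with $\mathcal C\subseteq \mathcal F$. (Section 2 has the definitions.) We prove that for all $\gamma>1$,

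$$1+\gamma-4(\gamma-1)^{4/3}\;\le\;R_{\rm rand}(\gamma)\;\le\;R_{\rm det}(\gamma)\;\le\;1+\gamma ,$$

and that $R_{\rm rand}(\gamma)>2$. Thus for $\gamma=1+\epsilon$ the optimal ratio is $2+\epsilon-o(\epsilon)$, with or without randomization, while the previous bounds were $2$ and $2+2\epsilon$.

For $\gamma=9/7$ our examples force ratio $156/77\approx2.026$. This bound also holds against optimal medians. To our knowledge, it is the first proof that randomized incremental medians cannot be $2$-competitive, and it improves the deterministic bound of [1] as well.

The upper bound needs evenness only within each cluster of the adversary, so different clusters may have unrelated radii. In Section 5 we show that the quantity $1+\gamma$ also matters away from $\gamma=1$. If distances are raised to a power $p\ge1$ and $1<\gamma\le1.56$, then the optimal ratio against $\gamma$-equable adversaries is $(1+\gamma)^p$ up to a factor of $8$. As in [1], our results concern the existence of sequences, with no limit on running time.

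Several ingredients come from earlier work. Using three values of $k$, the last of which has optimal cost zero, follows [1]. Customers indexed by a product set appear in a lower bound for size-competitiveness in [2]. Our upper bound combines independent sets in threshold graphs, in the spirit of Hochbaum and Shmoys [4], with Lagrangian accounting in the style of Jain and Vazirani [5].

## 2 Preliminaries

Throughout the paper $\mathcal C\subseteq\mathcal F$ and $m=|\mathcal C|$. For a nonempty set $F\subseteq\mathcal F$, let $d(x,F)=\min_{f\in F}d(x,f)$ and $cost(F)=\sum_{x\in\mathcal C}d(x,F)$. Assigning every customer to a nearest member of $F$ partitions $\mathcal C$ into the *clusters* of $F$.

As in Section 5 of [1], an instance comes with *adversary medians*. For us these are nonempty sets $S_1,\dots,S_m\subseteq\mathcal F$ with $|S_k|\le k$. They need not be optimal or distinct. A possibly random sequence $F_1\subseteq\dots\subseteq F_m$ with $|F_k|\le k$ is *$R$-competitive against the adversary* if

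$$\mathrm E[cost(F_k)]\le R\cdot cost(S_k)\qquad\text{for }k=1,\dots,m .$$

A sequence that is $R$-competitive against optimal medians is $R$-competitive against every adversary. Lower bounds therefore carry over to the standard problem.

The instance is *$\gamma$-equable* if $d(x,S_k)\le\gamma\, d(y,S_k)$ for all $k$ and all customers $x,y$. It is *locally $\gamma$-equable* if this holds whenever $x$ and $y$ are in the same cluster of $S_k$.

We define $R_{\rm det}(\gamma)$ as the infimum of all $R$ such that every $\gamma$-equable instance has a deterministic sequence that is $R$-competitive against its adversary. We define $R_{\rm rand}(\gamma)$ in the same way for random sequences. Both functions are nondecreasing, and $R_{\rm rand}(\gamma)\le R_{\rm det}(\gamma)$.

## 3 A Randomized Lower Bound

In this section we prove the following theorem.

**Theorem 1.**

(i) *$R_{\rm rand}(\gamma)>2$ for every $\gamma>1$.*

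(ii) *$R_{\rm rand}(\gamma)\ge 1+\gamma-4(\gamma-1)^{4/3}$ for every $\gamma>1$.*

(iii) *$R_{\rm rand}(9/7)\ge156/77$. In particular, for every $R<156/77$ there is an instance on which no randomized incremental sequence is $R$-competitive against optimal medians.*

**Intuition.** The customers form a minority $X$ and a majority $Y$. At an early step the adversary divides $X$ into many small clusters, the *rows*, and the algorithm pays heavily for each row in which it opens nothing. At a later step the adversary regroups everybody into *columns*, where the members of $X$ are slightly off center. A facility opened earlier in $X$ then serves a whole column from a poor position.

The penalty for a missed row does not shrink as the instance becomes more even. For this reason a very small minority can dictate the position of nearly all facilities.

### 3.1 The Instance

Fix $\eta\in(0,1)$ and rational numbers $\theta\in(0,1)$ and $\xi\in(0,1/2]$. Choose large integers $r,s$ with $r/s=\theta$ and $s\ge r+2$. Then choose $m\ge s^2$ so that the block sizes below are integers.

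The customer set is $\mathcal C=X\cup Y$, where $|X|=\xi m$ and $|Y|=(1-\xi)m$. Divide $X$ into $rs$ equal blocks $X_{ij}$ and $Y$ into $s$ equal blocks $Y_j$, for $1\le i\le r$ and $1\le j\le s$. *Row $i$* is the set $\bigcup_jX_{ij}$, and *column $j$* is the set $Y_j\cup\bigcup_iX_{ij}$.

The facilities are the customers together with the following *hubs*. The metric is given by shortest paths.

| Hub | Joined to | Edge length |
|---|---|---|
| $o$ | every customer | $2$ |
| $u_i$, for $1\le i\le r$ | every customer of row $i$ | $1$ |
| $w$ | every customer of $Y$ | $1$ |
| $v_j$, for $1\le j\le s$ | every customer of column $j$ | $1+\eta$ for $X$, and $1-\eta$ for $Y$ |

Let $U=\{u_1,\dots,u_r,w\}$ and $V=\{v_1,\dots,v_s\}$. The adversary medians are

$$S_k=\begin{cases}\{o\}&\text{if }1\le k\le r,\\ U&\text{if }r+1\le k<s,\\ V&\text{if }s\le k<m,\\ \mathcal C&\text{if }k=m.\end{cases}$$

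**Lemma 2.** *The metric has the following properties.*

(a) *Two distinct customers in the same block $Y_j$ are at distance at least $2-2\eta$. Any other two distinct customers are at distance at least $2$.*

(b) *A customer of $X_{ij}$ is at distance at least $4$ from every customer that lies neither in row $i$ nor in column $j$.*

(c) *The instance is $\gamma$-equable for $\gamma=(1+\eta)/(1-\eta)$. Moreover, $cost(U)=m$ and $cost(V)=\beta m$, where $\beta=1-\eta+2\eta\xi\le1$.*

*Proof.* A path between customers consists of *hops*, each leading from a customer through one hub to a customer. Hops through $o$ have length $4$, and hops through $u_i$ or $w$ have length $2$. A hop through $v_j$ has length $2+2\eta$, $2$ or $2-2\eta$, according to whether two, one or none of its ends are in $X$. So the only hops shorter than $2$ stay inside a single block $Y_j$. This proves (a).

For (b), consider a path of length less than $4$ from $x\in X_{ij}$ to another customer. Its first hop avoids $o$, so it ends in row $i$ or column $j$. This hop has length at least $2$, so all later hops are shorter than $2$. If there are later hops, they must all lie inside $Y_j$. The path therefore ends in row $i$ or column $j$.

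For (c), every customer is at distance exactly $2$ from $o$ and exactly $1$ from $U$. Every customer of $Y$ is at distance $1-\eta$ from $V$. Every customer of $X$ is at distance $1+\eta$ from $V$, because an indirect path begins with a hop of length at least $2$. All customers are at distance $0$ from $S_m$. □

### 3.2 The Cost of Two Nested Sets

**Lemma 3.** *Let $F\subseteq F'\subseteq\mathcal C$, with $1\le|F|\le r+1$ and $|F'|\le s$. Put $\sigma=\min\{1,\,|F\cap X|/r\}$. Then:*

(a) *At least a fraction $(1-\sigma)(1-\theta-1/s)$ of $X$ is at distance at least $4$ from $F$.*

(b) *At most a fraction $(1-\sigma)\theta+1/s$ of $Y$ is at distance less than $2$ from $F$.*

(c) *At least a fraction $\sigma\theta$ of $Y$ is at distance at least $2$ from $F'$.*

*Proof.* The set $F$ misses at least $(1-\sigma)r$ rows and at least $s-r-1$ columns. Lemma 2(b) applies to every block $X_{ij}$ whose row and column are both missed, which gives (a).

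Next, $|F\cap Y|\le r+1-\sigma r$, so $F$ meets at most $(1-\sigma)r+1$ of the $s$ blocks $Y_j$. Lemma 2(a) gives (b).

Finally, $F'\supseteq F$ contains at least $\sigma r$ points of $X$, so $|F'\cap Y|\le s-\sigma r$. Thus $F'$ misses at least $\sigma r$ blocks $Y_j$, and Lemma 2(a) gives (c). □

Define

$$h=\eta(1-\xi)\theta\qquad\text{and}\qquad g=\xi(1-\theta)-h .$$

**Lemma 4.** *Let $\eta,\theta\in(0,1)$ and $\xi\in(0,1/2]$ be real numbers for which $g>0$. Then, for $\gamma=(1+\eta)/(1-\eta)$,*

$$R_{\rm rand}(\gamma)\;\ge\;2+\frac{2g\,(h-\eta\xi)}{h+g\beta}. \tag{1}$$

*Proof.* The right-hand side is continuous in $\theta$ and $\xi$, so we may assume that both are rational and use the instance above. Consider a random sequence that is $R$-competitive against the adversary. Since $cost(S_m)=0$, we have $F_m=\mathcal C$ with probability $1$. Hence no hub is ever opened, and Lemma 3 applies to $F=F_{r+1}$ and $F'=F_s$.

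To bound $cost(F)$, start by charging $2$ to every customer. Add $2$ for each customer counted in Lemma 3(a), and subtract $2\eta$ for each customer counted in Lemma 3(b). By Lemma 2(a), only members of $F$ can be overcharged. Their total overcharge is at most $2s\le 2m/s$. Therefore

$$\begin{aligned}
\frac{cost(F)}m&\;\ge\;2+2\xi(1-\sigma)\Big(1-\theta-\frac1s\Big)-2\eta(1-\xi)\Big((1-\sigma)\theta+\frac1s\Big)-\frac2s\\
&\;\ge\;2+2(1-\sigma)g-\frac4s .
\end{aligned}\tag{2}$$

To bound $cost(F')$, charge $2$ to the customers of $X$ and to those counted in Lemma 3(c), and charge $2-2\eta$ to the others. With the same correction for the members of $F'$,

$$\frac{cost(F')}m\;\ge\;2\xi+(1-\xi)(2-2\eta+2\eta\sigma\theta)-\frac2s\;=\;2\beta-2\eta\xi+2\sigma h-\frac2s. \tag{3}$$

Multiply (2) by $h$ and (3) by $g$, and add. The terms containing $\sigma$ cancel. As $h+g\le1$, every outcome of the random sequence satisfies

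$$h\,\frac{cost(F_{r+1})}m+g\,\frac{cost(F_s)}m\;\ge\;2(h+g\beta)+2g(h-\eta\xi)-\frac4s. \tag{4}$$

By Lemma 2(c), the expectation of the left-hand side is at most $R(h+g\beta)$. Letting $s\to\infty$ proves (1). □

### 3.3 Choosing the Parameters

*Proof of Theorem 1.* (i) Let $\eta\le1/8$, $\theta=1/2$ and $\xi=2\eta$. Then

$$h+g=\eta,\qquad g=\frac{\eta(1+2\eta)}2,\qquad h-\eta\xi=\frac{\eta(1-6\eta)}2 .$$

Since $\beta\le1$, the right-hand side of (1) is at least

$$2+\frac\eta2-3\eta^2\;>\;2. \tag{5}$$

Given $\gamma>1$, it remains to take $\eta$ small enough that $(1+\eta)/(1-\eta)\le\gamma$.

(ii) If $\gamma-1\ge1/64$, the claimed bound is at most $2$ and follows from (i). Otherwise let $\eta=(\gamma-1)/(\gamma+1)$ and $\kappa=\eta^{1/3}<1/4$. Choose $\xi=\kappa$ and $\theta=1-\kappa$. Then $h=\eta(1-\kappa)^2\le\kappa^3$ and $h+g=\kappa^2$. It follows that

$$\frac g{h+g\beta}\ge\frac g{h+g}\ge1-\kappa\qquad\text{and}\qquad h-\eta\xi\ge\eta(1-3\kappa).$$

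We also have $2\eta=(\gamma-1)(1-\eta)\ge(\gamma-1)(1-\kappa)$. Now (1) gives

$$R_{\rm rand}(\gamma)-2\;\ge\;(\gamma-1)(1-\kappa)^2(1-3\kappa)\;\ge\;(\gamma-1)(1-5\kappa).$$

The claim follows because $5\kappa\le5\big((\gamma-1)/2\big)^{1/3}<4(\gamma-1)^{1/3}$.

(iii) Choose $\eta=1/8$, $\theta=1/2$ and $\xi=1/5$. Then $\gamma=9/7$, $h=g=1/20$, $\eta\xi=1/40$ and $\beta=37/40$. The right-hand side of (1) equals $2+2/77=156/77$. □

In concrete terms, part (iii) rests on one comparison. As $s\to\infty$, any two nested sets of $r+1$ and $s$ customers together cost at least $(3.9-o(1))m$, while the adversary's two sets together cost $1.925m$.

## 4 $(1+\gamma)$-Competitive Incremental Medians

We now show that Theorem 1(ii) is tight to first order. Given a partition $\mathcal P$ of $\mathcal C$, let $e_{\mathcal P}(x)$ be the largest distance from $x$ to a member of its own class.

**Theorem 5.** *There are sets $F_1\subseteq\dots\subseteq F_m=\mathcal C$ with $|F_k|=k$ such that, for every $k$ and every partition $\mathcal P$ of $\mathcal C$ into at most $k$ classes,*

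$$cost(F_k)\;\le\;\sum_{x\in\mathcal C}e_{\mathcal P}(x).$$

*This holds for every symmetric function $d\ge 0$ on $\mathcal C\times\mathcal C$ that vanishes exactly on the diagonal, even without the triangle inequality.*

*Proof.* Assume that $m\ge2$, as the case $m=1$ is trivial.

**Growing the budgets.** Each customer $x$ has a budget $\alpha_x(t)$ that starts at $\alpha_x(0)=0$ and never decreases. Let $G(t)$ be the graph on $\mathcal C$ in which distinct $x,y$ are adjacent when

$$d(x,y)\le\min\{\alpha_x(t),\alpha_y(t)\}.$$

The graph $G(0)$ has no edges, and edges never disappear.

The budgets grow in phases, starting at $t_0=0$. If $G(t_i)$ is not complete, choose an independent set of *maximum cardinality* in it. Raise the budgets of its members at unit rate, keeping the others fixed, until the first time $t_{i+1}$ at which a new edge appears. Such a time exists because the chosen set has at least two members, and these would eventually become adjacent.

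After finitely many phases we reach a time $t_q$ at which the graph is complete. For $t<t_q$, let $I(t)$ be the set whose budgets are being raised at time $t$. It is a maximum independent set of $G(t)$.

**Construction of the sequence.** Let $M_q$ consist of any one customer. For $i=q-1,\dots,0$, extend $M_{i+1}$ to an inclusion-maximal independent set $M_i$ of $G(t_i)$. This is possible because $G(t_i)$ is a subgraph of $G(t_{i+1})$. We obtain $M_q\subseteq\dots\subseteq M_0=\mathcal C$. Order the customers so that every $M_i$ is a prefix, and let $F_k$ be the prefix of length $k$.

**Analysis.** Fix $k$. Choose $i<q$ with $M_{i+1}\subseteq F_k\subseteq M_i$, and let $\lambda=t_{i+1}$. Call a customer *covered* at time $t$ if it belongs to $F_k$ or has a neighbor in $F_k$ in the graph $G(t)$. By the maximality of $M_{i+1}$, all customers are covered at time $\lambda$. Let $c_x\le\lambda$ be the first time at which $x$ is covered. The definition of adjacency gives $d(x,F_k)\le\alpha_x(c_x)$.

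Consider any time $t<\lambda$. Since $F_k\subseteq M_i$, the set $F_k$ is independent in $G(t)$. It remains independent when we add all uncovered members of $I(t)$. As $I(t)$ has maximum cardinality, it has at most $|I(t)|-k$ uncovered members.

So at every time before $\lambda$, at least $k$ covered customers are raising their budgets. Integrating over time, we get $\sum_x\big(\alpha_x(\lambda)-\alpha_x(c_x)\big)\ge k\lambda$. Hence

$$cost(F_k)\;\le\;\sum_{x\in\mathcal C}\alpha_x(\lambda)-k\lambda. \tag{6}$$

Now let $A$ be a class of $\mathcal P$. At any time $t$, the customers $x\in A$ with $\alpha_x(t)\ge e_{\mathcal P}(x)$ are pairwise adjacent, so at most one of them belongs to $I(t)$. The sum $\sum_{x\in A}\max\{0,\alpha_x(t)-e_{\mathcal P}(x)\}$ therefore starts at $0$ and grows at rate at most $1$. Adding over the at most $k$ classes,

$$\sum_{x\in\mathcal C}\alpha_x(\lambda)\;\le\;\sum_{x\in\mathcal C}e_{\mathcal P}(x)+k\lambda. \tag{7}$$

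Inequalities (6) and (7) prove the theorem. □

**Corollary 6.** *Every locally $\gamma$-equable instance with $\mathcal C\subseteq\mathcal F$ has a deterministic sequence that is $(1+\gamma)$-competitive against the adversary. In particular, $R_{\rm det}(\gamma)\le1+\gamma$.*

*Proof.* Let $\mathcal P$ consist of the clusters of $S_k$. If $x$ and $y$ are in the same cluster, then $d(x,y)\le d(x,S_k)+d(y,S_k)\le(1+\gamma)\,d(x,S_k)$. Thus $e_{\mathcal P}(x)\le(1+\gamma)\,d(x,S_k)$, and Theorem 5 applies. □

For $\gamma=1$, this extends the ratio $2$ of [1] to adversaries whose clusters have different radii. The sequence depends only on the distances between customers, so a single sequence works for all adversaries and all $\gamma$.

## 5 Limits of Related Guarantees

The instances of Section 3 also limit three other ways of strengthening the result for equable instances.

**Mean and maximum distance.** Let $rad(S)=\max_{x\in\mathcal C}d(x,S)$. For $b\in[0,2]$, consider the guarantee

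$$\mathrm E[cost(F_k)]\;\le\;(2-b)\,cost(S)+b\,m\cdot rad(S)\quad\text{for all $k$ and all $S\subseteq\mathcal F$ with }1\le|S|\le k. \tag{8}$$

Every value of $b$ gives ratio $2$ on equable instances, and smaller values give stronger statements. The farthest-point ordering [3] achieves $b=2$.

**Theorem 7.** *Guarantee (8) is achievable on all instances with $\mathcal C\subseteq\mathcal F$ if and only if $b\ge1$. This holds for both deterministic and randomized sequences.*

*Proof.* For the partition $\mathcal P$ into clusters of $S$ we have $e_{\mathcal P}(x)\le d(x,S)+rad(S)$. So Theorem 5 gives (8) deterministically for $b=1$, and hence for all $b\ge 1$.

Conversely, suppose that (8) is achievable on the instances of Section 3, and fix parameters with $g>0$. Taking $S=\mathcal C$ forces $F_m=\mathcal C$, so (4) holds. Taking $S=U$ and $S=V$ gives

$$\mathrm E[cost(F_{r+1})]\le2m\qquad\text{and}\qquad\mathrm E[cost(F_s)]\le\big(2\beta+2b\eta(1-\xi)\big)m .$$

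Substitute these bounds into (4) and let $s\to\infty$. We obtain $b\eta(1-\xi)\ge h-\eta\xi$, that is, $b\ge\theta-\xi/(1-\xi)$. For any $\theta$ and $\xi$ we have $g>0$ once $\eta$ is small enough. Letting $\theta\to1$ and $\xi\to0$ gives $b\ge1$. □

**Powers of distances.** Let $cost_p(F)=\sum_{x\in\mathcal C}d(x,F)^p$. Equability still refers to the distances themselves.

**Theorem 8.** *Let $p\ge1$ and $1<\gamma\le(\sqrt{17}-1)/2\approx1.56$. For the objective $cost_p$ and instances with $\mathcal C\subseteq\mathcal F$, the optimal deterministic and randomized ratios against $\gamma$-equable adversaries both lie between $(1+\gamma)^p/8$ and $(1+\gamma)^p$.*

*Proof.* For the upper bound, apply Theorem 5 to the function $d^p$ and argue as in Corollary 6.

For the lower bound, take $\eta=(\gamma-1)/(\gamma+1)$, $\theta=1/2$ and $\xi=1/(1+\gamma^p)$. If $\xi$ is irrational, use rational values converging to it as $s\to\infty$, which affects only the $o(1)$ terms below. With these parameters,

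$$cost_p(U)=m,\qquad cost_p(V)=2m(1-\xi)(1-\eta)^p,\qquad \frac2{1-\eta}=1+\gamma .$$

The bound on $\gamma$ says that $4/\gamma\ge1+\gamma$. Hence $\xi4^p\ge(4/\gamma)^p/2\ge(1+\gamma)^p/2$.

A competitive sequence again opens only customers. Parts (a) and (c) of Lemma 3 then give

$$\frac{cost_p(F_{r+1})}{cost_p(U)}\ge\frac{1-\sigma}4(1+\gamma)^p-o(1)\qquad\text{and}\qquad\frac{cost_p(F_s)}{cost_p(V)}\ge\frac\sigma4(1+\gamma)^p-o(1).$$

In every outcome the two ratios add up to at least $(1+\gamma)^p/4-o(1)$. So one of them has expectation at least $(1+\gamma)^p/8-o(1)$. □

**Evenness on average.** Say that $S$ has *deviation at most $\tau$* if

$$\sum_{x\in\mathcal C}\Big|d(x,S)-\frac{cost(S)}m\Big|\;\le\;\tau\cdot cost(S).$$

Corollary 6 might suggest that ratio $2+O(\tau)$ is achievable against such medians. This is false.

**Theorem 9.** *Let $0<\tau\le1/8$ and $R<2+\sqrt{\tau/32}-3\tau/8$. There is an instance in which all adversary medians have deviation at most $\tau$, and no randomized sequence is $R$-competitive against them.*

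*Proof.* Take $\eta=\sqrt{\tau/8}\le 1/8$, $\theta=1/2$ and $\xi=2\eta$. The sets $\{o\}$, $U$ and $\mathcal C$ have deviation $0$. The deviation of $V$ is

$$\frac{4\eta\xi(1-\xi)}\beta\;\le\;\frac{8\eta^2(1-2\eta)}{1-\eta}\;<\;\tau .$$

The strict inequality persists when $\xi$ is replaced by a nearby rational. The proof of Lemma 4, together with estimate (5), now gives the theorem. □

## 6 Final Comments

We showed that the optimal ratio against $(1+\epsilon)$-equable adversaries is $2+\epsilon-O(\epsilon^{4/3})$ when all customers are facilities. We do not know the true order of the error term. For large $\gamma$ the bound $1+\gamma$ cannot be tight, since ratio $2+4\sqrt2$ is always achievable [1]. It improves on that general bound for $\gamma<1+4\sqrt2\approx6.66$.

The construction in Section 4 uses maximum independent sets, so it does not give a polynomial-time algorithm. It would be interesting to obtain the guarantee of Corollary 6 by an efficient deterministic method. We have also not proved an upper bound matching Theorem 9, and we ask whether ratio $2+O(\sqrt\tau)$ is achievable.

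For the unrestricted problem, the gap between the lower and upper bounds remains wide. Our lower bound uses only two adversary clusterings that cross each other, the rows and the columns. A longer series of crossing clusterings may give a larger constant.
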